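# A short proof of the calmness formulae for the optimal value in linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study finite linear programs with a fixed constraint matrix, in which the objective vector and the right-hand side (RHS) are perturbed. The size of a perturbation is the larger of the norms of its two parts. Gisbert, Cánovas, Parra and Toledo computed the calmness modulus of the optimal value at interior points of the set of solvable problems. At boundary points they gave formulae or upper bounds for the one-sided moduli relative to that set. We prove these results by one short argument, which uses only textbook facts on duality, polyhedra and separation. A solvable problem near the nominal one shares a complementarity pattern with it, so the two problems can exchange their multipliers. No continuity property of feasible or optimal sets is needed. The same argument replaces the two upper bounds by exact formulae, valid at every solvable problem.

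**Keywords.** Calmness, optimal value, linear programming, complementary slackness, recession cone

**Mathematics Subject Classification:** 90C31, 90C05, 49K40

## 1 Introduction

Let $A$ be a fixed matrix with rows $a_t'$, where $a_t\in\mathbb R^n$, $t\in T:=\{1,\dots,m\}$, and the prime denotes transposition. Each parameter $\pi=(c,b)\in\mathbb R^n\times\mathbb R^T$ determines a pair of dual linear programs,

$$
\begin{array}{lll}
\text{minimize } c'x & \text{over} & \mathcal F(b):=\{x\in\mathbb R^n\mid Ax\le b\},\\[2pt]
\text{maximize } -b'\lambda & \text{over} & \Lambda(c):=\{\lambda\in\mathbb R^T_+\mid A'\lambda=-c\}.
\end{array}\tag{1}
$$

Their optimal sets are $\mathcal F^{op}(\pi)$ and $\Lambda^{op}(\pi)$, and $\vartheta(\pi)$ is the primal optimal value. We call $\pi$ *solvable* if $\mathcal F^{op}(\pi)\ne\emptyset$, that is, if $\pi\in\operatorname{dom}\mathcal F^{op}$. A solvable nominal parameter $\bar\pi=(\bar c,\bar b)$ is fixed throughout, and we put

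$$X:=\mathcal F^{op}(\bar\pi),\qquad Y:=\Lambda^{op}(\bar\pi).$$

Points $x$ are measured in an arbitrary norm $\|\cdot\|$, and multipliers $\lambda$ in $\|\cdot\|_1$. Parameters are measured through the corresponding dual norms:

$$\|(c,b)\|:=\max\{\|c\|_*,\|b\|_\infty\}.$$

Let $f$ be a real function on a subset $Z$ of a normed space, and let $\bar z\in Z$. Its *calmness modulus from above*, $\overline{\operatorname{clm}}f(\bar z)$, is the infimum of all $\kappa\ge0$ such that

$$f(z)-f(\bar z)\le\kappa\|z-\bar z\|\quad\text{for all }z\in Z\text{ near }\bar z.\tag{2}$$

The modulus *from below* is $\underline{\operatorname{clm}}f(\bar z):=\overline{\operatorname{clm}}(-f)(\bar z)$, and the *calmness modulus* $\operatorname{clm}f(\bar z)$ is the larger of the two. As in [2], $\vartheta^R$ is the restriction of $\vartheta$ to $\operatorname{dom}\mathcal F^{op}$, and $\vartheta^R_{\bar c}$ is the restriction of $\vartheta(\bar c,\cdot)$ to $\operatorname{dom}\mathcal F$.

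The main theorem of Gisbert, Cánovas, Parra and Toledo [2, Theorem 8] states that, for $\bar\pi\in\operatorname{int}\operatorname{dom}\mathcal F^{op}$,

$$
\operatorname{clm}\vartheta(\bar\pi)=\max\Big\{\min_{\lambda\in Y}\|\lambda\|_1+\max_{x\in X}\|x\|,\ \ \max_{\lambda\in Y}\|\lambda\|_1+\min_{x\in X}\|x\|\Big\}.\tag{3}
$$

It is assembled from results on the one-sided moduli [2, Theorems 4–7 and Corollary 3], which also cover boundary points. Two of these results are upper bounds that can be strict.

Our aim is a short proof of (3) and of those one-sided results. We show that, at every solvable $\bar\pi$,

$$
\underline{\operatorname{clm}}\vartheta^R(\bar\pi)=d(0,Y)+e(X,X^\infty),\qquad
\overline{\operatorname{clm}}\vartheta^R(\bar\pi)=e(Y,Y^\infty)+d(0,X).\tag{4}
$$

Here $P^\infty$ is the recession cone of $P$, and $e(P,Q):=\sup_{z\in P}d(z,Q)$ is the excess of $P$ over $Q$. At interior points both recession cones are trivial, and (4) gives (3). As far as we know, the exact expressions in terms of recession cones are new.

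The ingredients of the proof have a long history. At interior points, the directional derivative of $\vartheta$ is given by the marginal value formula of Mills [8] and Williams [12]. Splitting the parameter space into finitely many polyhedral regions is standard in parametric programming [9]. Discarding the closed pieces that miss the nominal point is the device used by Robinson [10] for polyhedral multifunctions. The principle that a solution for a slightly perturbed objective also solves the unperturbed problem appears in Mangasarian and Meyer [7] and in [2, Lemma 4]. The choice of an extremal cost perturbation by separation is already in the proof of [2, Theorem 5].

The argument closest to ours is that of Hladík [4, Lemma 3 and Proposition 2]. Under regularity assumptions, and with the matrix also perturbed, he takes a basis that is optimal for both the nominal and the perturbed problem. An expansion due to Rohn then bounds the worst-case derivative of the value. We use the further fact that, for a fixed matrix, the nominal solutions selected by a common pattern are automatically extremal for the given perturbation. This is what yields equalities. For related work, see [1, 3] on Lipschitz moduli of the optimal value, and [5] on shadow prices in the absence of strict feasibility.

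Section 2 lists the textbook facts we use and draws two consequences from them. Section 3 contains the exchange argument, and Section 4 proves (4). Section 5 deduces (3) and compares the proof with earlier ones. No result of [2] is used.

## 2 Preliminaries

For a nonempty set $Q\subset\mathbb R^p$ and a cone $K\subset\mathbb R^p$, write

$$h_Q(w):=\inf_{z\in Q}w'z,\qquad K^*:=\{w\mid w'z\ge0\text{ for all }z\in K\}.$$

The function $h_Q$ is positively homogeneous. We take the following four facts as known; see [11, Chapters 7 and 8] for the first three and [6, Section 5.13] for the last.

- **(F1) Duality.** The parameter $(c,b)$ is solvable if and only if $\mathcal F(b)$ and $\Lambda(c)$ are nonempty. Both programs in (1) then attain the same optimal value. Points $x\in\mathcal F(b)$ and $\lambda\in\Lambda(c)$ are both optimal if and only if $\lambda'(b-Ax)=0$.
- **(F2) Farkas' lemma.** A finitely generated convex cone $K$ satisfies $K=K^{**}$. In particular, it is closed.
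- **(F3) Decomposition.** A nonempty polyhedron $P$ equals $\operatorname{conv}E+P^\infty$ for some finite set $E$. If $P$ contains no line, one can take for $E$ its set of extreme points, $\operatorname{extr}P$.
- **(F4) Separation from a ball.** For a nonempty closed convex set $Q$ and any norm,
$$d(z,Q)=\max_{\|w\|_*\le1}\big(h_Q(w)-w'z\big).$$

The function $d(\cdot,P^\infty)$ is convex, and it does not increase when an element of $P^\infty$ is added to its argument. So, with $E$ as in (F3),

$$e(P,P^\infty)=\max_{z\in E}d(z,P^\infty)<+\infty.\tag{5}$$

### 2.1 Directions that preserve solvability

The optimal sets $X$ and $Y$ are nonempty polyhedra, with recession cones

$$X^\infty=\{z\mid Az\le0,\ \bar c'z=0\},\qquad Y^\infty=\{\mu\ge0\mid A'\mu=0,\ \bar b'\mu=0\}.$$

**Lemma 1** *If $\bar\pi+(u,v)$ is solvable, then $(u,v)\in(X^\infty)^*\times(Y^\infty)^*$. Conversely, if $(u,v)$ lies in this product, then $\bar\pi+\tau(u,v)$ is solvable for all small $\tau>0$.*

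**Proof.** By (F1), $\operatorname{dom}\mathcal F^{op}=C\times B$, where $C:=-A'\mathbb R^T_+$ and $B:=A\mathbb R^n+\mathbb R^T_+$. Directly from the definitions, $(C+\mathbb R\bar c)^*=X^\infty$ and $(B+\mathbb R\bar b)^*=Y^\infty$. Hence, by (F2),

$$(X^\infty)^*=C+\mathbb R\bar c,\qquad (Y^\infty)^*=B+\mathbb R\bar b.$$

This gives the first assertion. For the second, write $u=c+\alpha\bar c$ with $c\in C$. Then $\bar c+\tau u=(1+\tau\alpha)\bar c+\tau c\in C$ for small $\tau>0$. In the same way, $\bar b+\tau v\in B$. ■

### 2.2 Two distance formulae

For $P\in\{X,Y\}$, let $W_P$ be the part of $(P^\infty)^*$ in the dual unit ball:

$$W_X:=\{u\in(X^\infty)^*\mid\|u\|_*\le1\},\qquad W_Y:=\{v\in(Y^\infty)^*\mid\|v\|_\infty\le1\}.$$

**Lemma 2** *For $P\in\{X,Y\}$,*

$$\sup_{w\in W_P}h_P(w)=d(0,P),\qquad \sup_{w\in W_P}\big(-h_P(w)\big)=e(P,P^\infty).$$

**Proof.** Outside $(P^\infty)^*$, both $h_P$ and $h_{P^\infty}$ equal $-\infty$. The first formula is therefore (F4) with $Q=P$ and $z=0$. On $(P^\infty)^*$ we have $h_{P^\infty}=0$, so (F4) with $Q=P^\infty$ reads $d(z,P^\infty)=\max_{w\in W_P}(-w'z)$. Taking the supremum over $z\in P$ gives the second formula. ■

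## 3 The optimal value near the nominal problem

The next proposition is the only perturbation result we need.

**Proposition 1** *Let $\bar\pi$ be solvable. There are $\delta,M>0$ such that, whenever $\pi=\bar\pi+(u,v)$ is solvable and $\|(u,v)\|<\delta$, the numbers $h_X(u)$ and $h_Y(v)$ are finite and*

$$\big|\vartheta(\pi)-\vartheta(\bar\pi)-h_X(u)+h_Y(v)\big|\le M\|u\|_*\|v\|_\infty.\tag{6}$$

**Proof.** For $D\subset T$, consider the cone

$$K_D:=\{(-A'\lambda,\ Ax+s)\mid x\in\mathbb R^n,\ \ \lambda,s\in\mathbb R^T_+,\ \ \lambda=0\text{ off }D,\ \ s=0\text{ on }D\}.$$

These finitely many cones are closed by (F2), and their union is $\operatorname{dom}\mathcal F^{op}$ by (F1). Choose $\delta$ so that the open $\delta$-ball around $\bar\pi$ meets only those $K_D$ that contain $\bar\pi$. Then $\pi=(c,b)$ and $\bar\pi$ lie in a common $K_D$. Let $(x,\lambda,s)$ and $(\bar x,\bar\lambda,\bar s)$ represent them.

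Each of $\lambda,\bar\lambda$ is orthogonal to each of $s,\bar s$. So (F1) gives four primal-dual optimal pairs:

$$(x,\lambda)\text{ for }(c,b),\quad(\bar x,\bar\lambda)\text{ for }(\bar c,\bar b),\quad(\bar x,\lambda)\text{ for }(c,\bar b),\quad(x,\bar\lambda)\text{ for }(\bar c,b).$$

By the second pair, $\bar x\in X$ and $\bar\lambda\in Y$. By the third, $\bar x$ minimizes $z\mapsto(\bar c+u)'z$ over $\mathcal F(\bar b)$, and hence over $X$, where $\bar c'z$ is constant. By the fourth, $\bar\lambda$ minimizes $\mu\mapsto(\bar b+v)'\mu$ over $\Lambda(\bar c)$, and hence over $Y$, where $\bar b'\mu$ is constant. Thus

$$h_X(u)=u'\bar x,\qquad h_Y(v)=v'\bar\lambda.$$

The fourth pair also gives $\bar c'x=-b'\bar\lambda=\vartheta(\bar\pi)-v'\bar\lambda$. Therefore

$$\vartheta(\pi)=\bar c'x+u'x=\vartheta(\bar\pi)+h_X(u)-h_Y(v)+u'(x-\bar x).$$

It remains to bound the last term. The vector $u=A'(\bar\lambda-\lambda)$ lies in the span of $\{a_t\mid t\in D\}$. Expand it in a fixed basis chosen from these vectors. This gives $u=\sum_{t\in D}\gamma_ta_t$ with $\|\gamma\|_1\le M_D\|u\|_*$, where $M_D>0$ does not depend on $u$. Since $a_t'(x-\bar x)=v_t$ for $t\in D$,

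$$|u'(x-\bar x)|=\Big|\sum_{t\in D}\gamma_tv_t\Big|\le M_D\|u\|_*\|v\|_\infty.$$

Take $M:=\max_DM_D$. ■

## 4 Calmness moduli under RHS and canonical perturbations

All four one-sided moduli now come from one computation.

**Theorem 1** *Let $\bar\pi$ be solvable. Then (4) holds, and*

$$\underline{\operatorname{clm}}\vartheta^R_{\bar c}(\bar b)=d(0,Y),\qquad\overline{\operatorname{clm}}\vartheta^R_{\bar c}(\bar b)=e(Y,Y^\infty).\tag{7}$$

*All four moduli are finite.*

**Proof.** Let $(u,v)\in W_X\times W_Y$ and $0<\tau<\delta$. If $\pi=\bar\pi+\tau(u,v)$ is solvable, Proposition 1 gives

$$\left|\frac{\vartheta(\pi)-\vartheta(\bar\pi)}{\tau}-\big(h_X(u)-h_Y(v)\big)\right|\le M\tau.\tag{8}$$

By Lemma 1, this applies to each $(u,v)\in W_X\times W_Y$ for all small $\tau$. In particular, $h_X(u)$ and $h_Y(v)$ are finite. Fix a sign $\sigma=\pm1$ and put

$$S_\sigma:=\sup_{(u,v)\in W_X\times W_Y}\sigma\big(h_X(u)-h_Y(v)\big).$$

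The variables separate, so Lemma 2 gives

$$S_{1}=d(0,X)+e(Y,Y^\infty),\qquad S_{-1}=e(X,X^\infty)+d(0,Y).$$

These numbers are nonnegative, and finite by (5). We show that $\overline{\operatorname{clm}}(\sigma\vartheta^R)(\bar\pi)=S_\sigma$.

By Lemma 1, every solvable $\pi\ne\bar\pi$ has the form $\bar\pi+\tau(u,v)$ with $\tau=\|\pi-\bar\pi\|$ and $(u,v)\in W_X\times W_Y$. So (8) shows that every $\kappa>S_\sigma$ satisfies (2) for $f=\sigma\vartheta^R$.

Conversely, let $\kappa\ge0$ satisfy (2) for this $f$, and let $(u,v)\in W_X\times W_Y$. For small $\tau>0$, the parameter $\pi=\bar\pi+\tau(u,v)$ is solvable and $\|\pi-\bar\pi\|\le\tau$. Hence $\sigma(\vartheta(\pi)-\vartheta(\bar\pi))\le\kappa\tau$. Letting $\tau\downarrow0$ in (8) gives $\sigma(h_X(u)-h_Y(v))\le\kappa$, and so $S_\sigma\le\kappa$.

This proves (4). The same argument with $W_X$ replaced by $\{0\}$ proves (7). ■

To recover the one-sided results in the form given in [2], put $L:=\operatorname{span}\{a_t\mid t\in T\}$ and

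$$\mathcal E:=\operatorname{extr}(X\cap L),\qquad k^-:=\min_{\lambda\in\operatorname{extr}Y}\|\lambda\|_1,\qquad k^+:=\max_{\lambda\in\operatorname{extr}Y}\|\lambda\|_1.$$

**Remark 1** In [2], $k^\pm$ are defined through the multipliers of the minimal Karush–Kuhn–Tucker index sets, that is, through the points of $Y$ with minimal support. The two definitions agree. Indeed, by (F1), $Y$ is the standard-form polyhedron $\{\lambda\ge0\mid A'\lambda=-\bar c\}$ in the variables whose constraints are active at a fixed point of $X$. In such a polyhedron, having minimal support and being extreme both mean that the vectors $a_t$ with $\lambda_t>0$ are linearly independent.

**Corollary 1** (cf. [2, Theorems 4–7 and Corollary 3]) *Let $\bar\pi$ be solvable. Then:*

*(i) $\underline{\operatorname{clm}}\vartheta^R_{\bar c}(\bar b)=k^-$.*

*(ii) $\overline{\operatorname{clm}}\vartheta^R_{\bar c}(\bar b)=\max_{\lambda\in\operatorname{extr}Y}d(\lambda,Y^\infty)\le k^+$. Equality holds under the Slater condition, that is, if $A\hat x<\bar b$ for some $\hat x$.*

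*(iii) $\overline{\operatorname{clm}}\vartheta^R(\bar\pi)=\overline{\operatorname{clm}}\vartheta^R_{\bar c}(\bar b)+d(0,X)$.*

*(iv) $\underline{\operatorname{clm}}\vartheta^R(\bar\pi)=k^-+\max_{x\in\mathcal E}d(x,X^\infty)\le k^-+\max_{x\in\mathcal E}\|x\|$. If $X$ is bounded, equality holds and the common value is $k^-+\max_{x\in X}\|x\|$.*

**Proof.** The set $Y\subset\mathbb R^T_+$ contains no line, so $Y=\operatorname{conv}(\operatorname{extr}Y)+Y^\infty$. Since $\|\cdot\|_1$ is linear on $\mathbb R^T_+\supset Y^\infty$, we get $d(0,Y)=k^-$. Now (i) and the formula in (ii) follow from (7) and (5). Under the Slater condition, each $\mu\in Y^\infty$ satisfies $\mu'(\bar b-A\hat x)=0$ and therefore vanishes, which gives the equality in (ii). Item (iii) is immediate from (4) and (7).

For (iv), note that $\bar c\in L$, so $L^\perp=\ker A\subset X^\infty$. Hence $X=(X\cap L)+L^\perp$. The polyhedron $X\cap L$ contains no line, since the direction of such a line would lie in $L\cap\ker A$. Thus $X=\operatorname{conv}\mathcal E+X^\infty$, and (4) and (5) apply. If $X$ is bounded, then $X^\infty=\{0\}$, which gives the last assertion. ■

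Examples 1 and 2 of [2] show that the bounds in (ii) and (iv) can be strict. Their moduli can now be read from the nominal optimal sets.

**Example 1** Minimize $x\in\mathbb R$ subject to $-x\le0$, $-2x\le0$ and $\theta x\le0$, where $\theta>0$. Here

$$\operatorname{extr}Y=\{(1,0,0)',\ (0,\tfrac12,0)'\},\qquad Y^\infty=\{\mu\ge0\mid\mu_1+2\mu_2=\theta\mu_3\}.$$

The $\ell_1$-distances from the two extreme points to $Y^\infty$ are $\min\{1,1/\theta\}$ and $\min\{1/2,1/\theta\}$. Hence $\overline{\operatorname{clm}}\vartheta^R_{\bar c}(\bar b)=\min\{1,1/\theta\}$, whereas $k^+=1$.

**Example 2** In the Euclidean plane, minimize $x_2$ subject to $x_1\le-1$ and $-x_2\le1$. Here

$$Y=\{(0,1)'\},\qquad\mathcal E=\{(-1,-1)'\},\qquad X^\infty=(-\infty,0]\times\{0\}.$$

Hence $\underline{\operatorname{clm}}\vartheta^R(\bar\pi)=1+1=2$, whereas the bound in (iv) is $1+\sqrt2$.

## 5 Conclusions

Table 1 collects the formulae of Theorem 1. They require neither the Slater condition nor boundedness of $X$.

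*Table 1: Exact moduli at a solvable problem, relative to the solvable problems*

| Data perturbed | From below | From above |
|---|---|---|
| $b$ | $d(0,Y)$ | $e(Y,Y^\infty)$ |
| $b$ and $c$ | $d(0,Y)+e(X,X^\infty)$ | $e(Y,Y^\infty)+d(0,X)$ |

The main theorem of [2] is the interior case of the last row.

**Theorem 2** ([2, Theorem 8]) *If $\bar\pi\in\operatorname{int}\operatorname{dom}\mathcal F^{op}$, then $\operatorname{clm}\vartheta(\bar\pi)=\operatorname{clm}\vartheta^R(\bar\pi)$ and (3) holds.*

**Proof.** Every small perturbation of $\bar\pi$ is solvable, so $\vartheta=\vartheta^R$ near $\bar\pi$. By Lemma 1, the cones $(X^\infty)^*$ and $(Y^\infty)^*$ are the whole spaces. Thus $X^\infty=\{0\}$ and $Y^\infty=\{0\}$, and $X$ and $Y$ are compact by (F3). The excesses in (4) are then $\max_{x\in X}\|x\|$ and $\max_{\lambda\in Y}\|\lambda\|_1$. Taking the larger of the two moduli gives (3). ■

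### 5.1 Comparison with earlier proofs

The proof in [2] first treats RHS perturbations through a local formula for $\vartheta(\bar c,\cdot)$. It then handles canonical perturbations by four separate estimates, an upper and a lower one for each modulus. These estimates follow optimal solutions along sequences of perturbed problems. They rest on two stability theorems taken from the literature: the Painlevé–Kuratowski continuity of $\mathcal F^{op}(\bar c,\cdot)$, and W. Li's theorem on the Lipschitz dependence of extreme points (see [2, Theorem 3 and Lemma 2]).

At interior points there is also a classical route to (3). One quotes the marginal value theorem of [8, 12], uses the local Lipschitz continuity of $\vartheta$ to make the directional limits uniform, and maximizes over the unit ball. The perturbation analysis is then contained in the two quoted results, and boundary points need a further argument.

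Here Proposition 1 replaces all of these stability results, and its proof uses only complementary slackness, the closedness of finitely generated cones and linear algebra. It never needs the perturbed solutions to be bounded or to converge. Since (6) is two-sided and uniform in the direction, it gives the upper and lower estimates for every modulus at once, at interior and boundary points alike.

The argument does depend on the setting of [2]. Finiteness of $T$ provides the common complementarity pattern, and the exchange of multipliers requires $A$ to be fixed.
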